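\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathsf{M}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\ex}{ex}

\title{Markov Clustering: A Hill-Climbing Method for the Potential $-\Delta f/f$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov clustering (MCL) partitions a graph by repeatedly squaring a transition matrix and raising its entries to a power $r$. We identify what it estimates on a random geometric graph built from an iid sample of a smooth density $f$, when the connectivity radius is a small negative power of the sample size. For every $r>\sqrt2$, including the default $r=2$, MCL follows the gradient flow of $-\Delta f/f$ and consistently recovers its basins of attraction, with no merging step. The threshold $\sqrt2$ is sharp: below it, consistency already fails on the flat torus. If the edges are first weighted by any positive power of the degrees, then for every $r>1$ MCL recovers the basins of attraction of $f$ itself.
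\end{abstract}

\section{Introduction}

Many graph clustering methods are defined by a criterion that they optimize, and their large-sample behavior can be read from the limit of that criterion. Spectral clustering \cite{vLBB,GS} and modularity clustering \cite{DS} have been understood in this way. Markov clustering (MCL), due to van Dongen \cite{vD00,vD08}, comes with no such criterion. It starts from the transition matrix of the random walk on the graph, squares it, raises the entries to a power $r>1$, normalizes, and repeats. It is among the most used clustering algorithms in bioinformatics \cite{EDO,For}. Van Dongen described the spectra of the iterates, the structure of the limits, and the convergence of the process near a limit. These results concern a fixed graph, and we know of no description of what MCL estimates when the graph is built on a sample from a density.

Arias-Castro, Coda and Qiao \cite{ACQ} recently showed that the adjacency matrix of a random geometric graph is enough to recover the clusters of Fukunaga and Hostetler \cite{FH}, which are the basins of attraction of the density $f$. Their algorithm, Graph Max Shift, was designed for this purpose: it climbs the degree function. Their work suggests asking the reverse question about an algorithm that is already in use.
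\begin{quote}
\emph{When MCL is run on a random geometric graph, does it converge to a partition of the underlying space? If so, is that partition given by a gradient flow?}
\end{quote}

We show that both answers are positive when $r>\sqrt2$, but that the function being climbed is not the density. It is
\[
V=-\frac{\Delta f}{f}.
\]
After $k$ iterations, the row of a node is concentrated on the gradient line of $V$ issued from that node, at a time proportional to $2^k$. In the limit, the rows of all but a vanishing fraction of the nodes in a basin coincide. So MCL needs no merging step, unlike the consistent version of Graph Max Shift in \cite{ACQ}. For $r<\sqrt2$ we show that MCL can return a single cluster although $V$ has several basins. We also show that weighting the edges by an arbitrarily small power of the degrees changes the target to the partition of Fukunaga and Hostetler.

Earlier analyses of hill-climbing, such as \cite{ACQ,AQ}, compare each step of the algorithm with a gradient step. That is not possible here. For a connectivity radius $\eps$, the potential $V$ first appears in the iterates as a correction of relative size $\eps^2$. It becomes visible only after being amplified over about $\log(1/\eps)$ iterations of an unstable nonlinear map, and most of our work goes into following this amplification.

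Section~\ref{sec:prelim} gives the setting. Section~\ref{sec:mcl} describes the algorithm, relates it to others, and states the results. Section~\ref{sec:examples} works out two examples and Section~\ref{sec:discussion} discusses limitations. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $f$ be a continuous density on $\R^d$, $d\ge1$, which is $C^\infty$ on $\{f>0\}$. Let $y_1,\dots,y_n$ be iid from $f$. The random geometric graph with radius $\eps$ has adjacency matrix $a_{ij}=\mathbf 1\{|y_i-y_j|\le\eps\}$, so that $a_{ii}=1$, and degrees $\deg_i=\sum_ja_{ij}$. Only the adjacency matrix is observed.

For a smooth function $V$ on $\{f>0\}$, the gradient line from $x$ is given by
\[
\gamma_x(0)=x,\qquad \dot\gamma_x(t)=\nabla V(\gamma_x(t)).
\]
A \emph{mode} of $V$ is a local maximum $x^*$ with nonsingular Hessian, and its basin is $\{x:\gamma_x(\infty)=x^*\}$. We call $V$ \emph{regular} if the basins of its modes have total probability one. By the stable manifold theorem, this holds when $V$ is a Morse function with compact upper level sets.

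The basins of a regular $V$ partition the nodes. As in \cite{ACQ}, a method is \emph{consistent} for this partition if the fraction of pairs of nodes on which it disagrees with it tends to zero in probability. The partition of Fukunaga and Hostetler corresponds to $V=\log f$.

\section{Markov Clustering}\label{sec:mcl}

\subsection{Description}

Fix an inflation parameter $r>1$ and a number $\alpha\ge0$. Define row-stochastic matrices by
\begin{equation}\label{mcl}
P_0(i,j)\propto a_{ij}(\deg_i\deg_j)^\alpha,\qquad P_{k+1}(i,j)\propto\big(P_k^2(i,j)\big)^r .
\end{equation}
Standard MCL is the case $\alpha=0$, and the default in the reference implementation is $r=2$. Two nodes are clustered together if their rows converge to the same limit. The support of this limit is called an attractor system. The treatment of nodes whose rows do not converge, or are shared between attractor systems, has no bearing on our results.

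\subsection{Connections to other algorithms}

\subsubsection{Connection to Graph Max Shift}
In the absence of ties, as $\alpha\to\infty$, $P_0$ becomes the matrix of the map sending each node to its neighbor of highest degree. Inflation has no effect on such a matrix, and $P_k$ then performs $2^k$ steps of Graph Max Shift. The family \eqref{mcl} thus joins MCL to the algorithm of \cite{ACQ}.

\subsubsection{Connection to quantum clustering}
Horn and Gottlieb \cite{HG} regard a Gaussian kernel density estimate $\hat f$ as the ground state of a Schr\"odinger operator, and cluster points by descending the associated potential. Up to constants, that potential is $\Delta\hat f/\hat f$. Our result says that MCL, which sees neither coordinates nor derivatives, computes the population version of their method.

\subsubsection{Connection to diffusion methods}
The random walk $P_0$ approximates a diffusion with drift along $\nabla\log f$, and degree weights change the strength of this drift \cite{CL}. Craig, Garc\'ia Trillos and Slep\v cev \cite{CGS} use related dynamics to interpolate between spectral clustering and mean shift. One might expect inflation simply to remove the noise from the walk, leaving the gradient flow of $f$. In fact, when $\alpha=0$, inflation prevents this drift from accumulating, and a higher-order term takes over.

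\subsection{Consistency}

\begin{theorem}\label{thm:main}
Suppose that either
\[
\alpha=0,\quad r>\sqrt2,\quad V=-\Delta f/f;\qquad\text{or}\qquad \alpha>0,\quad r>1,\quad V=\log f.
\]
There is $\beta_0=\beta_0(d,r)>0$ such that the following holds for $\eps=n^{-\beta}$ with $0<\beta\le\beta_0$. Let $x^*$ be a mode of $V$, let $\mathcal C$ be a compact subset of its basin, and let $\delta>0$. There is a deterministic $t_0$, with $t_0\asymp\eps^4$ in the first case and $t_0\asymp\eps^2$ in the second, such that with probability tending to one:
\begin{enumerate}[(i),itemsep=0pt]
\item \emph{Hill-climbing.} For all $k\ge0$ and all $i$ with $y_i\in\mathcal C$, the row $P_k(i,\cdot)$ gives mass at least $1-1/n$ to the nodes within distance $\delta$ of $\gamma_{y_i}(2^kt_0)$.
\item \emph{Convergence.} There is a set $S$ of nodes within distance $\delta$ of $x^*$ such that, for all $i$ with $y_i\in\mathcal C$, the row $P_k(i,\cdot)$ converges to the uniform distribution on $S$ as $k\to\infty$.
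\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, if $V$ is regular, then MCL is consistent for the partition into basins of $V$.
\end{corollary}

To see this, apply (ii) to compact subsets of finitely many basins with total probability close to one, taking $\delta$ less than half the smallest distance between their modes.

The proof of Theorem~\ref{thm:main} is local and applies equally on the flat torus $\R^d/\mathbb Z^d$. There we can show that the condition $r>\sqrt2$ is sharp.

\begin{theorem}\label{thm:sharp}
Let $\alpha=0$ and $1<r<\sqrt2$. There is $\beta_0=\beta_0(d,r)>0$ such that the following holds for $\eps=n^{-\beta}$ with $0<\beta\le\beta_0$. Let $\phi$ be a smooth function on the torus with mean zero, and let $f=1+a\phi$, where $a>0$ is fixed and small enough. Then, with probability tending to one, all rows of $P_k$ converge to the same limit, so that MCL returns a single cluster.
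\end{theorem}

Here is an informal account of where $V$ and $\sqrt2$ come from. Squaring doubles the variance of a Gaussian row and inflation divides it by $r$, so after $k$ steps the variance is $\sigma_k^2\asymp\eps^2(2/r)^k$. Each step multiplies the entries by the $r$th power of the ratio of $f$ to its local average, and this ratio is about $1-\frac12\sigma_k^2\Delta f/f$. Inflation amplifies the earlier factors, so that a row is tilted by a power of $e^{V}$ of order
\[
r^k\sum_{j<k}r^{-j}\sigma_j^2\asymp r^k\eps^2\sum_{j<k}(2/r^2)^j .
\]
If $r>\sqrt2$, the series converges. The tilt then displaces the row by about $2^k\eps^4\nabla V$, which reaches order one while $\sigma_k$ is still small. If $r<\sqrt2$, the displacement is only of order $\sigma_k^4$, and the rows spread out before they move.

\section{Examples}\label{sec:examples}

Let $f$ be the equal mixture of the standard Gaussians centered at $\pm ae_1$. Then
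\[
-\Delta f(x)/f(x)=d-a^2-|x|^2+2ax_1\tanh(ax_1).
\]
This function has two modes, whose basins are half-spaces, as soon as $a>1/\sqrt2$. The density has two modes only when $a>1$. For $1/\sqrt2<a<1$, default MCL therefore splits the sample into two halves although $f$ is unimodal. In particular, it is not consistent in the sense of \cite{FH}. With any $\alpha>0$, one cluster contains all but $o_P(n)$ nodes.

On the torus, take $\phi(x)=\sum_l\cos(4\pi x_l)$ and $f=1+a\phi$. Then $-\Delta f/f=16\pi^2(1-1/f)$ has the same $2^d$ basins as $f$. For $r>\sqrt2$, MCL recovers them however small $a$ is. For $r<\sqrt2$ and small $a$, it returns one cluster.

\section{Discussion}\label{sec:discussion}

\subsection{Sparser graphs}
The exponent $\beta_0$ given by the proof is small, so we need much denser graphs than \cite{ACQ}, and also a smoother density. The reason is that inflation amplifies the sampling noise together with the signal, and we bound this amplification crudely. We do not know the optimal exponent.

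\subsection{Pruning and the critical case}
Our results concern the exact iteration \eqref{mcl}. Implementations prune small entries, which could affect a signal of relative size $\eps^2$. The case $\alpha=0$, $r=\sqrt2$ is not covered.

\section{Proofs}\label{sec:proofs}

We construct a very accurate approximate solution of a population version of \eqref{mcl}, and compare the sample process with it through a crude stability estimate. This strategy is familiar from the study of fluid instabilities \cite{Gre}. The linearization around a Gaussian is similar to that of the renormalization map of hierarchical models \cite{CE}.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $k$, and $n$ is large.

\subsection{Preliminaries}

\subsubsection{Comparison of kernels}
A \emph{kernel} for a measure $\mu$ is a function $q$ whose rows $q(x,\cdot)$ are probability densities with respect to $\mu$. Set
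\[
q^{[2]}(x,y)=\int q(x,z)q(z,y)\,\mu(dz),\qquad \M q(x,y)=\frac{q^{[2]}(x,y)^r}{\int q^{[2]}(x,\cdot)^r\,d\mu}.
\]
A probability density $g$ is \emph{$F$-flat} if $\sup g^{r-1}\le F\int g^r$. A log-concave density $g$ on $\R^d$ with maximum at $0$ satisfies $g(x/s)^s\ge g(x)g(0)^{s-1}$ for $s\ge1$. Hence
\begin{equation}\label{flat}
\textstyle\int g^s\ge s^{-d}g(0)^{s-1},
\end{equation}
and $g$ is $r^d$-flat. Let $A=3r/(r-1)$.

\begin{lemma}\label{lem:compare}
For every $F$ there are $L\ge2$ and $\bar\delta>0$, depending only on $F$ and $r$, with the following property. Let $p\le N$ be a kernel for a probability measure $\nu$, and $q$ a kernel for $\mu$. Let $1/N\le\delta\le\bar\delta$, $\eta=N^{-A}$ and $D'\subset D$. Assume that:
\begin{enumerate}[(a),itemsep=0pt]
\item $e^{-\delta}\le d\nu/d\mu\le e^\delta$ on $D$, and $p(x,\cdot)\le e^\delta q(x,\cdot)+\eta$ for $x\in D$;
\item for $x\in D'$, the row $q^{[2]}(x,\cdot)$ is $F$-flat, and $q(x,\cdot)$ and $q^{[2]}(x,\cdot)$ are at most $\eta$ outside $D$.
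\end{enumerate}
Then, for $x\in D'$, we have $\M p(x,\cdot)\le e^{L\delta}\M q(x,\cdot)+\eta/2$, and $p^{[2]}(x,\cdot)$ is $2^rF$-flat.
\end{lemma}

\begin{proof}
Fix $x\in D'$. Let $g=p^{[2]}(x,\cdot)$, $h=e^{3\delta}q^{[2]}(x,\cdot)\mathbf 1_D$ and $I=\int q^{[2]}(x,\cdot)^rd\mu$. From $p(x,\cdot)\le e^\delta q(x,\cdot)\mathbf 1_D+3\eta$, (a) and $p\le N$, we get $g\le h+4N\eta$. Since $\int g\,d\nu=1$, $\int h\,d\nu\le e^{4\delta}$ and $N\eta\le\delta$, it follows that
\[
\int(h-g)_+\,d\nu\le C\delta,\qquad \int_{D^c}q^{[2]}(x,\cdot)\,d\mu\le C\delta .
\]
By convexity, $g^r\ge h^r-rh^{r-1}(h-g)_+$. Flatness now gives $\int g^rd\nu\ge(1-CF\delta)I$. Also $\int g^rd\nu\ge1$, by Jensen's inequality.

At each point, either $g\le(1+\delta)h$ or $g\le4(1+1/\delta)N\eta\le8N^2\eta$. In the first case, $\M p\le e^{L\delta}\M q$. In the second, $\M p\le(8N^2\eta)^r=(8/N)^r\eta\le\eta/2$. The last claim follows from $\sup g\le2\sup q^{[2]}(x,\cdot)$ and $\int g^rd\nu\ge I/2$.
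\end{proof}

From now on, $L=L(d,r)$ is the constant corresponding to $F=2^{r+1}r^d$.

\subsubsection{From the graph to a kernel}\label{sec:cells}
Fix a compact set $D_0\subset\{f>0\}$. Modify the function $f$ outside a neighborhood of $D_0$ so that $\log f$ and all its derivatives are bounded. The sample is left unchanged. Define $V$ from the modified $f$, and let $\mu(dx)=f(x)dx$.

Cover a smaller neighborhood of $D_0$ by grid cubes of side $\ell\asymp n^{-1/(2d)}$. By Chernoff's bound, with probability tending to one, the number of points in every cube is within a factor $1\pm n^{-1/5}$ of its mean. We work on this event, and the rest of the argument is deterministic.

Divide each cube into cells of equal volume, one for each node in it. Give the remaining nodes disjoint cells outside the cubes. Let $\nu$ spread mass $1/n$ uniformly over each cell, and set $p_k(x,y)=nP_k(i,j)$ for $x$ in the cell of $i$ and $y$ in the cell of $j$. Then $p_k\le n$ is a kernel for $\nu$, and $p_{k+1}=\M p_k$ exactly.

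Assume that $\beta\le1/(4d)$ and let $\delta_0=Cn^{-1/(5d)}$. On the cubes, $e^{-\delta_0}\le d\nu/d\mu\le e^{\delta_0}$. For $y$ near $D_0$ in the cell of $j$, the ratio $\deg_j/n$ lies between the $\nu$-measures of the balls $B(y,\eps\pm2\sqrt d\,\ell)$. Hence, for $C$ large enough,
\begin{equation}\label{start}
p_0(x,\cdot)\le e^{\delta_0}q_0(x,\cdot)\ \text{ for } x\in D_0,\qquad q_0(x,y)\propto\mathbf 1\{|x-y|\le\eps'\}\,\mu(B(y,\eps'))^\alpha,
\end{equation}
where $q_0$ is a kernel for $\mu$ and $\eps'=\eps+2\sqrt d\,\ell$. As $\eps'\sim\eps$, we write $\eps$ for $\eps'$ below.

\subsubsection{Coalescence of rows}

\begin{lemma}\label{lem:coalesce}
For a set $B$, let
\[
\tau_k=\sup_{x,x'\in B}\|p_k(x,\cdot)-p_k(x',\cdot)\|_{L^1(\nu)},\qquad \xi_k=\sup_{x\in B}\int_{B^c}p_k(x,\cdot)\,d\nu .
\]
\begin{enumerate}[(a),itemsep=0pt]
\item If $p_k^{[2]}(x,\cdot)$ is $F$-flat for all $x\in B$, then $\tau_{k+1}\le2rF(\tau_k^2+4\xi_k)$. One can always take $F=\sup p_k^{r-1}$.
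\item If $\tau_k\to0$ and $\xi_k\to0$ as $k\to\infty$, then all rows whose mass on $B$ tends to one converge to the uniform distribution on the same set of nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference of $g=p_k^{[2]}(x,\cdot)$ and $g'=p_k^{[2]}(x',\cdot)$ is
\[
\int\big(p_k(x,z)-p_k(x',z)\big)\big(p_k(z,\cdot)-p_k(x,\cdot)\big)\,\nu(dz),
\]
whose norm is at most $\tau_k^2+4\xi_k$. Say $\sup g\ge\sup g'$. After inflation, the distance is at most $2\|g^r-g'^r\|_1/\int g^r\le2rF\|g-g'\|_1$.

(b) Let $\pi_k$ be the row of $P_k$ at a node whose cell meets $B$. Every row of $P_k^2$ under consideration equals $\pi_k+o(1)$, so it suffices to show that $\pi_k$ converges to a uniform distribution. We have $\pi_{k+1}(j)=\pi_k(j)^r/\sum_l\pi_k(l)^r+o(1)$. If $\pi_k(j)\le1/(2n)$, this is at most $2^{1-r}\pi_k(j)+o(1)$. So each coordinate either tends to zero or eventually stays above $1/(2n)$. The log-ratio $z_k$ of two coordinates of the second kind is bounded and satisfies $z_{k+1}=rz_k+o(1)$, which forces $z_k\to0$.
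\end{proof}

\subsection{Results about the homogeneous process}

Let $K_0$ be the uniform density on $B(0,\eps)$, and define densities $K_{k+1}\propto(K_k*K_k)^r$. They are radial, and log-concave by Pr\'ekopa's theorem. The rescaled densities $G_k(w)\propto K_k(\eps(2/r)^{k/2}w)$ do not depend on $\eps$, and
\begin{equation}\label{hom}
G_{k+1}(w)\propto\Big(\int G_k(m+\zeta)G_k(m-\zeta)\,d\zeta\Big)^r,\qquad m=\frac w{\sqrt{2r}} .
\end{equation}
Let $g_k=G_k(0)$, and let $E_k=g_k/G_k$ on $\{G_k>0\}$.

\begin{lemma}\label{lem:reg}
For all $j\ge1$ and $0<\theta<1$, if $k$ is large, then $G_k\in C^j(\R^d)$ and $\|\nabla^iG_k\|\le Cg_k^{i/d}G_kE_k^\theta$ for $i\le j$.
\end{lemma}

\begin{proof}
Let $K$ be any radial log-concave density, dilated so that $K(0)=1$. By \eqref{flat}, one iteration changes $K(0)$ by a bounded factor. So it is enough to reach the bounds $\|\nabla^iK\|\le CK^{1-\theta}$ in a bounded number of iterations, with constants independent of $K$.

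The level sets of $K$ are balls, so its total variation is at most $C\int_0^1|\{K>s\}|^{1-1/d}ds\le C$. Hence $K*K$ and the first iterate are Lipschitz. If $|\nabla K|\le CK^{1-\theta}$ with $\theta\le1$, H\"older's inequality gives $|\nabla(K*K)|\le C(K*K)^{1-\theta}$. The next iterate then satisfies the same bound with $\theta/r$ in place of $\theta$. This settles $j=1$.

Suppose that the bounds hold for $i\le j$ with $\theta$ small. For $i\le2j$, H\"older's inequality gives
\begin{equation}\label{holder}
\|\nabla^i(K*K)\|\le CK^{1-\theta}*K^{1-\theta}\le C(K*K)^{1-2\theta}.
\end{equation}
Thus $\|\nabla^i(K*K)^r\|\le C(K*K)^{r-4j\theta}$, which vanishes at the boundary of the support. The next iterate therefore satisfies the bounds with $(2j,4j\theta/r)$ in place of $(j,\theta)$.
\end{proof}

\begin{proposition}\label{prp:clt}
There are $a>0$, $\Lambda>1$ and $\vartheta_k\asymp1$ such that, for large $k$, we have $g_k\asymp1$, $G_k(w)\le g_ke^{-a|w|^2/2}$, and
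\[
\|\nabla^2\log G_k(w)+\vartheta_kI\|\le\Lambda^{-k}\qquad\text{for }|w|\le\Lambda^k .
\]
In particular, the variance $v_k$ of a coordinate under $K_k$ satisfies $v_k\asymp\eps^2(2/r)^k$.
\end{proposition}

\begin{proof}
Let $U_k=-\log G_k$ and $H_k=\nabla^2U_k$.

\emph{Lower bound.} Write $G_0*G_0(w)=e^{-U(|w|)}$ for $|w|<2$. This is proportional to the volume of the intersection of two unit balls, so $U'(0+)>0$, and $e^{-U/d}$ is concave by the Brunn--Minkowski inequality. Hence $U''\ge U'(0+)^2/d$ and $U'(s)/s\ge U'(0+)/2$. So $U_1-a|w|^2/2$ is convex for some $a>0$. By \eqref{hom} and Pr\'ekopa's theorem, the same holds for every $U_k$, $k\ge1$. This gives the Gaussian bound and $g_k\ge c$.

\emph{A Markov chain.} Let $\cR_k$ be the Markov operator that moves $w$ to $m+\zeta$, where $\zeta$ has density proportional to the integrand in \eqref{hom}. Write $\cR_{k,l}=\cR_{l-1}\cdots\cR_k$. For $k$ at least some $k_*$, Lemma~\ref{lem:reg} allows us to differentiate \eqref{hom} twice:
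\[
H_{k+1}(w)=\cR_kH_k(w)-\tfrac12\operatorname{Cov}\big(\nabla U_k(m+\zeta)+\nabla U_k(m-\zeta)\big).
\]
The Brascamp--Lieb inequality \cite{BL} states that $\operatorname{Var}(g)\le\E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ under a density $e^{-U}$ with $\nabla^2U>0$. With $H_\pm=H_k(m\pm\zeta)$, it bounds the covariance by $\E[(H_+-H_-)(H_++H_-)^{-1}(H_+-H_-)]$. So $H_{k+1}\ge\E[2(H_+^{-1}+H_-^{-1})^{-1}]$. Since matrix inversion is convex,
\begin{equation}\label{sub}
H_{k+1}\le\cR_kH_k,\qquad H_{k+1}^{-1}\le\cR_kH_k^{-1}.
\end{equation}

\emph{Upper bound.} By \eqref{flat}, $\cR_kE_k(w)\le g_k/(G_k*G_k)(2m)\le2^dE_{k+1}(w)^{1/r}$. By Jensen's inequality,
\begin{equation}\label{moment}
\cR_{k,l}E_k\le CE_l^{\,r^{k-l}} .
\end{equation}
Lemma~\ref{lem:reg} gives $\|H_k\|^2\le Cg_k^{4/d}E_k$ for $k\ge k_*$. Using this at $k=k_*$, with \eqref{sub} and \eqref{moment}, we find that $\|H_l\|\le C$ on $\{\log E_l\le r^l\}$. As $\nabla U_l(0)=0$, it follows that $\|H_l\|\le C$ and $\log E_l\le C|w|^2$ on $\{|w|^2\le cr^l\}$. In particular, $g_l\le C$.

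\emph{Mixing.} The variable $\zeta$ is symmetric and strongly log-concave, so $\E|m+\zeta|^2\le|w|^2/(2r)+C$. For $w$ in any fixed ball and $k$ large, the density of $m+\zeta$ is bounded below on the unit ball, uniformly in $k$. Under such drift and minorization conditions, Harris' theorem in the form of \cite{HM} says that each $\cR_k$ contracts the total variation distance with weight $1+c|w|^2$ by a factor $\varkappa<1$. The constants $c$ and $\varkappa$ depend only on those in the two conditions. So the laws $\cR_{k,l}(w,\cdot)$ and $\cR_{k,l}(0,\cdot)$ are within $C\varkappa^{l-k}(1+|w|^2)$ in total variation.

\emph{Conclusion.} Choose $\Lambda>1$ with $\Lambda^5\le\min(r,1/\varkappa)$, and let $B_k=B(0,\Lambda^k)$. Let $1+o_k$ be the ratio of the largest to the smallest eigenvalue of $H_k$ over $B_k$. It is bounded for large $k$.

Take $l\in\{2k,2k+1\}$ and $w\in B_l$. Under $\cR_{k,l}(w,\cdot)$, the complement of $B_k$ has probability at most $C\Lambda^{-2k}$, by the drift condition. Also $\|H_k\|^2$ has bounded mean, by \eqref{moment}. Let $\pi$ be the law $\cR_{k,l}(0,\cdot)$ conditioned on $B_k$. By \eqref{sub}, mixing and the Cauchy--Schwarz inequality,
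\[
H_l(w)\le\int H_k\,d\pi+C\Lambda^{-k}I,\qquad H_l(w)^{-1}\le\int H_k^{-1}d\pi+C\Lambda^{-k}I .
\]
By rotational symmetry, the two integrals are $\E[Y]I$ and $\E[1/Y]I$, where $Y$ is a uniformly chosen eigenvalue of $H_k$ under $\pi$. Kantorovich's inequality for $\E[Y]\E[1/Y]$ yields
\[
o_l\le\frac{o_k^2}{4(1+o_k)}+C\Lambda^{-k}.
\]
The first term is at most $o_k/4$, so $o_k\to0$. Then $z_k=o_k+2\Lambda^{-k/3}$ satisfies $z_l\le z_{\lfloor l/2\rfloor}^2$ for large $l$, and so decays exponentially. We conclude by setting $\vartheta_kI=H_k(0)$ and decreasing $\Lambda$.
\end{proof}

\subsection{Results about the population process}

For a function $g(x,w)$, where $w$ may stand for several variables, we write $g=\cO(s)$ if each partial derivative of $g$, of order zero or more, exists for large $n$ and is bounded by $Cs(1+|w|)^C$. The constant may depend on the derivative. The class $\cO(1)$ is closed under products, Gaussian expectations over some of the variables $w$, composition with smooth functions having bounded derivatives, and shifts of the arguments by $\cO(1)$. By Taylor's formula, shifting the arguments of $g=\cO(s)$ by $\cO(s')$, with $s'\le1$, changes $g$ by $\cO(ss')$.

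Let $\ex=\exp\circ\chi$, where $\chi$ is smooth, compactly supported, and equal to the identity on $[-1,1]$. A \emph{state} is a triple $X=(\kappa,\psi,u)$ made of an even function $\kappa(w)$, a function $\psi(x,w)$ and a vector field $u(x)$. At scale $\sigma$ it defines the following kernel for $\mu$:
\begin{equation}\label{state}
Q_{\sigma,X}(x,y)\propto e^{-|w|^2/2}\ex\big(\kappa(w)+\psi(x,w)\big),\qquad y=x+u(x)+\sigma w .
\end{equation}

\subsubsection{The first steps}
Let $k_0$ be the largest integer with $(8r)^{2k_0}\le\eps^{-1/2}$, and let $q_k=\M^kq_0$. If $\alpha=0$, let $V=-\Delta f/f$, $c_*=\eps^2$, $c_0=0$ and $c_{k+1}=r(c_k+v_k/2)$. If $\alpha>0$, let $V=\log f$, $c_*=1$ and $c_k=2\alpha r^k$. In both cases, $c_*r^k\lesssim c_k\lesssim c_*(4r)^k$ for $k\ge1$.

\begin{proposition}\label{prp:first}
Let $r>1$. For $k<k_0$, the rows $q_k^{[2]}(x,\cdot)$ are $2r^d$-flat and supported in $B(x,\eps^{1/2})$. There are $\omega=\eps^{c}$, a scale $\sigma\asymp\eps(2/r)^{k_0/2}$ and a state $X$ such that, with $\bar t=\sigma^2c_{k_0}/2$,
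\[
u=\bar t\,\nabla V,\qquad\kappa=\cO(\omega),\qquad\psi=\cO(\omega\bar t/\sigma),\qquad q_{k_0}\le e^{C/n}Q_{\sigma,X}+n^{-A-1}.
\]
\end{proposition}

\begin{proof}
\emph{A rough bound.} Write $q_k(x,x+v)f(x+v)=K_k(v)e^{h_k(x,v)}$ for $|v|<2^k\eps$. Let $Z$ have density proportional to $K_k(z)K_k(v-z)$. Then
\begin{equation}\label{hrec}
h_{k+1}(x,v)=r\log\E\,e^{h_k(x,Z)+h_k(x+Z,v-Z)}-(r-1)\log\frac{f(x+v)}{f(x)}-N_k(x),
\end{equation}
where $N_k$ is determined by $\int K_{k+1}e^{h_{k+1}}dv=1$. The law of $Z$ does not depend on $x$. An $x$-derivative of $\log\E e^g$ is an average of the same derivative of $g$, plus cumulants of lower-order derivatives. So $m_{j,k}=\sup\|\nabla_x^jh_k\|$ satisfies
\[
m_{j,0}\le C_j\eps,\qquad m_{j,k+1}\le4r\,m_{j,k}+C_j\Big(2^k\eps+\sum_{i<j}m_{i,k}\Big),
\]
as long as the lower-order terms are bounded. By induction on $j$,
\begin{equation}\label{rough}
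m_{j,k}\le C_j(8r)^k\eps\le\eps^{1/2},\qquad k\le k_0 .
\end{equation}
The case $j=0$ and \eqref{flat} give the first claim.

\emph{The potential.} We can write $q_k(x,y)=S_k(x,y)/\bar S_k(x)$, where $S_k(x,y)=K_k(y-x)e^{s_k(x,y)}$ is symmetric and $\bar S_k(x)=\int S_k(x,\cdot)d\mu$. Here $s_0(x,y)=\alpha\log(K_0*f)(x)+\alpha\log(K_0*f)(y)$. With $v=y-x$ and $z=x+Z$,
\begin{equation}\label{srec}
s_{k+1}(x,y)=r\log\E\exp\Big(s_k(x,z)+s_k(z,y)+\log\frac{f(z)}{\bar S_k(z)}\Big).
\end{equation}
Let $e_k=\sup|s_k(x,y)-c_kV(\frac{x+y}2)|$ and $R_k=(8r)^{2k}c_*\eps^2$, so that $e_0\le CR_0$. By a Taylor expansion and the radial symmetry of $K_k$,
\[
\Big|\log\frac f{\bar S_k}+c_kV+\frac{v_k}2\frac{\Delta f}f\Big|\le e_k+CR_k .
\]
Insert this into \eqref{srec}. We have $V(\frac{x+z}2)+V(\frac{z+y}2)-V(z)=V(\frac{x+y}2)+O(4^k\eps^2)$. Since $z$ is symmetric about $\frac{x+y}2$, the term in $\Delta f/f$ can be evaluated at that point at a cost $O(16^k\eps^4)$. When $\alpha>0$, this whole term is $O(R_k)$. In both cases $e_{k+1}\le3re_k+CR_k$, so $e_k\le CR_k$. Therefore
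\begin{equation}\label{tilt}
s_{k_0}(x,x+v)-s_{k_0}(x,x)=\tfrac12c_{k_0}\nabla V(x)^\top v+O(c_*\eps^{3/2}).
\end{equation}

\emph{Smoothness in $v$.} Consider $k=k_0-O(1)$ and use the variable $w=v/(\eps(2/r)^{k/2})$. Let $\cW$ be the algebra of functions of $(x,w)$ each of whose derivatives is, for every $\theta>0$ and large $n$, bounded by $CE_k(w)^\theta$. Define $\cW_0$ in the same way, using $x$-derivatives only. Say that a function has \emph{rank} $s$ if it lies in $\eps^{1/2}\cW+\eps^s\cW_0$. By \eqref{rough}, $h_k$ has rank $1/2$. We claim that each step doubles the rank.

By \eqref{holder}, the bilinear map $(g,g')\mapsto\E[g(x,Z)g'(x+Z,v-Z)]$ sends $\cW_0\times\cW_0$ into the class $\cW_0$ of step $k+1$. If $g'\in\cW$, we can differentiate in $v$ under the integral, and by Lemma~\ref{lem:reg} the result is in $\cW$. If $g\in\cW$, the same holds after the substitution $Z\to v-Z$, which leaves $g'$ to be differentiated only in its first argument. Next, if a function and its $x$-derivatives are uniformly $O(\eps^{1/2})$, then Taylor's formula shows that applying $e^{(\cdot)}-1$ or $\log(1+\cdot)$ preserves its rank.

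Now suppose that $h_k$ has rank $s$, decompose $e^{h_k}-1$ accordingly, and expand the product in \eqref{hrec}. The only term outside $\cW$ is the product of the two parts in $\eps^s\cW_0$. The last two terms of \eqref{hrec} are in $\eps^{1/2}\cW$. So $h_{k+1}$ has rank $2s$. It follows that $h_{k_0}$ has rank $2/\beta$.

\emph{Conclusion.} Let $\sigma=\eps(2/r)^{k_0/2}\vartheta_{k_0}^{-1/2}$ and $b=\bar t/\sigma$, so that $c_*\eps\lesssim b\le1$. Let $R=C\sqrt{\log n}$, with $C$ large. Combining the above with Lemma~\ref{lem:reg} and Proposition~\ref{prp:clt}, we have for $|w|\le4R$
\[
q_{k_0}(x,x+\sigma w)\propto\exp\Big(-\tfrac12|w|^2+\kappa(w)+b\nabla V(x)^\top w+\psi_0(x,w)+O(1/n)\Big),
\]
where $\kappa$ is even and every derivative of $\kappa$ and $\psi_0$ is at most $n^{o(1)}$. Moreover $|\kappa|\le C\Lambda^{-k_0}R^2$, and $|\psi_0|\le Cb\eps^{1/2}$ by \eqref{tilt}. By the Landau--Kolmogorov interpolation inequality, all their derivatives obey these last two bounds on $|w|\le3R$, up to factors $n^{o(1)}$.

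Multiply $\kappa$ and $\psi_0$ by a smooth radial cutoff equal to one on $|w|\le2R$ and to zero on $|w|\ge3R$. Then $\kappa=\cO(\omega)$ and $\psi_0=\cO(\omega b)$. Completing the square shifts $w$ by $b\nabla V(x)$, and gives the state with
\[
\psi(x,w)=\kappa(w+b\nabla V(x))-\kappa(w)+\psi_0(x,w+b\nabla V(x)).
\]
Where $|y-x|>\sigma R$, both kernels have values and total mass at most $n^{-A-1}$, by their Gaussian bounds. So their normalizing constants agree up to a factor $e^{O(1/n)}$.
\end{proof}

\subsubsection{One later step}
Consider $\sigma,t,\lambda\in(0,1]$ such that, for some fixed $C_0$,
\begin{equation}\label{scales}
\max(t,\sigma,\sigma^4/t)\le\lambda^2,\qquad\sigma\ge\lambda^{C_0}.
\end{equation}
Set $\sigma'=\sigma\sqrt{2/r}$ and $\rho=\lambda\min(1,t/\sigma)$. Then
\begin{equation}\label{rho}
\rho\le\lambda,\qquad\max(t,\sigma^3)\le\lambda\rho,\qquad\sigma\rho\le\lambda t .
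\end{equation}
A state has \emph{size} $s$ if $\kappa=\cO(s\lambda)$, $\psi=\cO(s\rho)$ and $u=\cO(st)$. With $\zeta\sim N(0,I/2)$, define the operators
\[
\cL g(w)=2r\,\E g(w/\sqrt{2r}+\zeta),\qquad\Pi g(w)=g(w)-g(0)-\nabla g(0)^\top w,
\]
which act on the variable $w$, and let $\cA(\kappa,\psi,u)=(\Pi\cL\kappa,\Pi\cL\psi,2u)$.

\begin{lemma}\label{lem:step}
There is a map $\Phi_\sigma$ on states such that the following holds when $X$ has size one, $j\ge1$ is fixed, and $\lambda$ is below a constant.
\begin{enumerate}[(a),itemsep=0pt]
\item $\Phi_\sigma(X)-\cA X$ has size $\lambda$.
\item If $\nabla_w^3(\kappa+\psi)=\cO(\omega)$, where $\sigma\le\omega\le1$, then the same is true for $\Phi_\sigma(X)$.
\item Let $Q=Q_{\sigma,X}$. The rows of $Q^{[2]}$ are $2r^d$-flat, and $Q,Q^{[2]}\le\lambda^j$ where $|y-x|>\lambda$. If $X'-\Phi_\sigma(X)$ has size $\lambda^{j+C_0+1}$, then $\M Q\le e^{\lambda^j}Q_{\sigma',X'}+\lambda^j$.
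\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi=\kappa+\psi$ and $Tx=x+u(x)$. With $Y\sim N(0,I)$, let
\[
J(x)=-\log\E\Big[\frac{f(Tx+\sigma Y)}{f(x)}\ex\Psi(x,Y)\Big].
\]
Parametrize two steps $x\to z\to y$ by $z=Tx+\sigma(m+\zeta)$ and $y=T^2x+2\sigma m$. Then $y=Tz+\sigma(m-\zeta-\iota)$, where $\iota=(u(z)-u(Tx))/\sigma$. Define
\begin{gather*}
\Theta(x,m,\zeta)=\Psi(x,m+\zeta)+\Psi(z,m-\zeta-\iota)+\iota^\top(m-\zeta)-\tfrac12|\iota|^2+J(z)-J(Tx),\\
\Gamma(x,w)=r\log\E\ex\Theta(x,w/\sqrt{2r},\zeta).
\end{gather*}
Define $\Gamma_0(w)$ in the same way from $\Theta_0=\kappa(m+\zeta)+\kappa(m-\zeta)$. It is even. With $a(x)=\nabla_w\Gamma(x,0)$, let $\Phi_\sigma(X)=(\kappa',\psi',u')$ be given by
\[
\kappa'=\Pi\Gamma_0,\qquad(\kappa'+\psi')(x,w)=\Gamma(x,a+w)-\Gamma(x,a)-a^\top w,\qquad u'=u+u\circ T+\sigma'a .
\]

(a) As $\kappa$ is even, $\E[Y\ex\kappa(Y)]=0$. So $J$ is a constant plus $\cO(t+\sigma^2+\rho)$, and by \eqref{rho}, $J(z)-J(Tx)=\cO(\lambda\rho)$. Also $\iota=\cO(t)$ and $z-x=\cO(t+\sigma)$. Hence
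\[
\Theta=\Theta_0+\psi(x,m+\zeta)+\psi(x,m-\zeta)+\cO(\lambda\rho).
\]
Both $\Theta$ and $\Theta_0$ are $\cO(\lambda)$, and $\ex$ is bounded above and away from zero. Taylor's formula gives
\[
\Gamma_0=\cL\kappa+\cO(\lambda^2),\qquad\Gamma=\Gamma_0+\cL\psi+\cO(\lambda\rho).
\]
Since $\nabla\Gamma_0(0)=0$, we get $a=\cO(\rho)$, and so $\kappa'+\psi'=\Pi\Gamma+\cO(\lambda\rho)$. Finally, $u'-2u=\cO(t^2+\sigma\rho)=\cO(\lambda t)$.

(b) Up to $\cO(\sigma)$, we can replace $\iota$ by $\nabla u(Tx)(m+\zeta)$, and $z$ by $Tx$ elsewhere in $\Theta$. Thus $\Theta=\Theta_2+\cO(\omega)$, where $\Theta_2$ is a quadratic polynomial in $(m,\zeta)$ with coefficients $\cO(\lambda)$. The function $\log\E\exp\Theta_2$ is quadratic in $m$. It differs from $\log\E\ex\Theta_2$ by $\cO(\lambda^i)$ for every $i$, because the two have the same Taylor series in the coefficients of $\Theta_2$. As $\omega\ge\lambda^{C_0}$, we get $\nabla_w^3\Gamma=\cO(\omega)$.

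(c) Write $Q^{[2]}(x,y)$ as an integral over $\zeta$. Apart from a factor of order $\sigma^{-d}$ that depends only on $x$, the integrand equals $e^{-|m|^2-|\zeta|^2+\Theta}$ wherever the cutoffs $\chi$ are inactive. Since $|\iota|\le Ct|m+\zeta|$, it is everywhere at most $Ce^{-(|m|^2+|\zeta|^2)/2}$.

Let $R=\log(1/\lambda)$. On $|m|\le R$, $|\zeta|\le R^2$, all cutoffs are inactive. For such $m$, the region $|\zeta|>R^2$ contributes a relative error smaller than any power of $\lambda$. On $|m|>R$, the values and the mass of $Q^{[2]}$ and of $\M Q$ are smaller than any power of $\lambda$. So $Q^{[2]}$ is Gaussian on $|m|\le R$ up to a factor tending to one as $\lambda\to0$, which gives flatness. Up to the same errors,
\[
\M Q(x,T^2x+\sigma'w)\propto e^{-|w|^2/2+\Gamma(x,w)} .
\]
After the shift $w\to a+w$, this is the kernel of $\Phi_\sigma(X)$. Replacing $\Phi_\sigma(X)$ by $X'$ changes its logarithm on $|m|\le R$ by at most $C\lambda^{j+1}R^C$. The bounds for $|y-x|>\lambda$ follow from $t,\sigma\le\lambda^2$.
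\end{proof}

\subsubsection{Many later steps}
The estimates of Lemma~\ref{lem:step} use more derivatives than they return, so they cannot be iterated an unbounded number of times. We construct an approximate orbit instead.

\begin{proposition}\label{prp:orbit}
For $k_0\le k\le k_1$, let $\sigma_k,t_k,\lambda_k$ be geometric sequences satisfying \eqref{scales}, whose ratios are fixed and respectively equal to $\sqrt{2/r}$, at least $2$, and greater than $1$. Measure sizes at step $k$ with these parameters. Let $X_{k_0}$ have size one, fix $j$, and suppose that $\lambda_{k_1}$ is below a constant. There are states $X_k=(\kappa_k,\psi_k,u_k)$ of size one such that the kernels $Q_k=Q_{\sigma_k,X_k}$ satisfy
\begin{equation}\label{orbit}
\M Q_k\le e^{\lambda_k^j}Q_{k+1}+\lambda_k^j,\qquad k_0\le k<k_1 .
\end{equation}
Moreover:
\begin{enumerate}[(a),itemsep=0pt]
\item $u_k=2^{k-k_0}u_{k_0}+\cO(\lambda_kt_k)$.
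\item If $\sigma_k\le\omega\le1$ for all $k$, and $\kappa_{k_0}+\psi_{k_0}=\cO(\omega)$, then $\nabla_w^3(\kappa_k+\psi_k)=\cO(\omega)$.
\item If $\log f=\cO(s)$ and $X_{k_0}$ has size $s\le1$, then every $X_k$ has size $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\nabla^i\cL^lg(w)=(2r)^{l(1-i/2)}\,\E\nabla^ig((2r)^{-l/2}w+\zeta_l)$, where $\zeta_l$ is a centered Gaussian with covariance at most $I$. Since $\cL$ preserves affine functions, $(\Pi\cL)^l=\Pi\cL^l$. This operator is determined by the derivatives of order $i\ge2$, for which the factor is at most one. Since $\lambda_k$, $\rho_k$ and $2^{-k}t_k$ are nondecreasing, $\cA^l$ maps size $s$ at step $k$ to size $s$ at step $k+l$, uniformly in $l$.

Let $\cN_k=\Phi_{\sigma_k}-\cA$. The proof of Lemma~\ref{lem:step}(a) is unchanged if $X$ and $f$ depend on a parameter $z\in[0,1]$, which is differentiated like $x$. Suppose that $X$ has size one and $\tilde X-X$ has size $s\le1$. Apply the lemma to $X+z(\tilde X-X)/s$ and integrate the $z$-derivative over $[0,s]$. This shows that $\cN_k(\tilde X)-\cN_k(X)$ has size $\lambda_ks$.

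Now define
\[
X_k^{(0)}=\cA^{k-k_0}X_{k_0},\qquad X_k^{(i+1)}=X_k^{(0)}+\sum_{l=k_0}^{k-1}\cA^{k-1-l}\cN_l\big(X_l^{(i)}\big).
\]
We have $\sum_{l\le k}\lambda_l^i\le C\lambda_k^i$ for $i\ge1$. By induction on $i$, uniformly in $k$, the state $X_k^{(i)}$ has size one and $X_k^{(i+1)}-X_k^{(i)}$ has size $\lambda_k^{i+1}$. Therefore
\[
X_{k+1}^{(i)}-\Phi_{\sigma_k}\big(X_k^{(i)}\big)=\cN_k\big(X_k^{(i-1)}\big)-\cN_k\big(X_k^{(i)}\big)
\]
has size $\lambda_k^{i+1}$. Take $X_k=X_k^{(i)}$ for a fixed $i\ge j+C_0$. Then (a) holds, and \eqref{orbit} follows from Lemma~\ref{lem:step}(c).

Part (b) follows by induction on $i$ from Lemma~\ref{lem:step}(b), since $\cL^l$ multiplies third derivatives by the summable factor $(2r)^{-l/2}$. For (c), replace $(\log f,X_{k_0})$ by $(z/s)(\log f,X_{k_0})$. The resulting $X_k$ vanishes at $z=0$ and its $z$-derivative has size one. Evaluate at $z=s$.
\end{proof}

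\subsection{Proof of Theorem \ref{thm:main}}

By the converse Lyapunov theorem \cite[Th.~4.17]{Kha}, there is a smooth function $W\ge0$ on the basin of $x^*$ that vanishes only at $x^*$, has compact sublevel sets, and satisfies $\nabla W^\top\nabla V<0$ away from $x^*$. Scale it so that $W\le1$ on $\mathcal C$. Let $D=\{W\le2\}$ and $D_k=\{W\le2+1/(k+1)\}$, and use this $D_0$ in Section~\ref{sec:cells}.

Start from the state and the scale $\sigma_{k_0}$ of Proposition~\ref{prp:first}, and set $t_k=2^{k-k_0}\bar t$. In both cases of the theorem, $c_k\asymp c_*r^k$. Hence
\[
t_k\asymp2^kc_*\eps^2,\qquad\sigma_k^2\asymp\eps^2(2/r)^k .
\]
If $\alpha=0$, then $\sigma_k^4/t_k\asymp(2/r^2)^k$, which decays because $r>\sqrt2$. If $\alpha>0$, then $\sigma_k^2/t_k\asymp r^{-k}$. Recall that $k_0\asymp\log(1/\eps)$. After decreasing the exponent in $\omega=\eps^c$, we therefore have $\omega\ge\eps$, and $\max(\sigma_k,\sigma_k^4/t_k)\le\omega$ whenever $k\ge k_0$ and $t_k\le1$.

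Let $k_1$ be the last $k$ such that
\begin{equation}\label{k1}
t_k^{\,8+8\log_2L}\le\omega .
\end{equation}
Then $k_0<k_1\le5\log_2(1/\eps)$. Take $\lambda_k=t_k^{c'}$, with $c'\le1/2$ so small that $\lambda_{k_0}^2\ge\omega$. Then \eqref{scales} holds and $\lambda_k\le n^{-c}$ for $k\le k_1$. We apply Proposition~\ref{prp:orbit} with $j$ so large that $\lambda_k^j\le n^{-A-1}$.

Write $Q_k=q_k$ for $k<k_0$, and let $\eta=n^{-A}$. The distance from $D_{k+1}$ to $D_k^c$ is at least $c/\log^2n$, whereas $Q_k$ and $Q_k^{[2]}$ are below $\eta$ beyond distance $n^{-c}$. Starting from \eqref{start}, Lemma~\ref{lem:compare} with $N=n$ gives by induction
\begin{equation}\label{dom}
p_k(x,\cdot)\le e^{(L+1)^k\delta_0}Q_k(x,\cdot)+\tfrac34\eta,\qquad x\in D_k,\quad k\le k_1 .
\end{equation}
We choose $\beta_0(d,r)$ so that $(L+1)^{5\log_2(1/\eps)}\delta_0\le\eps$.

From now on, $t,\sigma,\kappa,\psi,u$ refer to step $k_1$, and $Tx=x+u(x)$. By Proposition~\ref{prp:orbit}(a), $u/t\to\nabla V$ uniformly, together with its derivatives. So $T$ has a fixed point $x^\circ=x^*+o(1)$, and $\|\nabla T\|\le1-ct$ on a fixed ball around $x^*$. Let $B=B(x^\circ,\sigma t^{-2})$.

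\subsubsection{Proof of (i)}
For $k\le k_1$, we have $t_k=o(1)$, and the claim follows from \eqref{dom}.

Call a move from $x\in D$ to $y$ \emph{admissible} if $|y-Tx|\le\sigma\log n$. Then $y=x+t(\nabla V(x)+o(1))$. Outside any fixed neighborhood of $x^*$, such a move decreases $W$ by at least a constant times $t$. Near $x^*$, it satisfies
\[
|y-x^\circ|\le(1-ct)|x-x^\circ|+\sigma\log n .
\]
Hence admissible paths cannot leave $D$ or $B$, and those with at least $t^{-2}$ moves end in $B$.

By \eqref{dom}, $p_{k_1}(x,y)\le\eta$ for $x\in D$, unless the move is admissible. Let $\eta_0=\eta$ and $\eta_{l+1}=(2n\eta_l)^r$. Recall that $p_k\le n$, and that the normalizing constant in $\M p_k$ is at least one. By induction, for $x\in D$,
\begin{equation}\label{support}
p_{k_1+l}(x,y)\le\eta_l\quad\text{unless an admissible path of $2^l$ moves joins $x$ to $y$.}
\end{equation}
Our choice of $A$ gives $\eta_{l+1}\le\eta_l^{(r+1)/2}$.

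An admissible path is a perturbed Euler scheme with step $t$. By Gr\"onwall's inequality, it stays within $o(1)$ of the gradient line on any bounded time interval. Because of the decrease of $W$, after a bounded time both the path and the gradient line stay within $\delta/3$ of $x^*$. Since $2^lt=2^{k_1+l}t_0$, and nodes are within $o(1)$ of their cells, \eqref{support} proves (i).

\subsubsection{Proof of (ii)}
We first compare the rows in $B$ with Gaussian kernels. For $x\in B$, we have $Tx=x^\circ+M_0(x-x^\circ)+O(\sigma^2t^{-3})$, where $M_0=\nabla T(x^\circ)$. By Proposition~\ref{prp:orbit}(b), on $|w|\le\log n$, the function $(\kappa+\psi)(x,\cdot)$ is within $C\omega t^{-2}\log^Cn$ of the second-order Taylor polynomial of $(\kappa+\psi)(x^\circ,\cdot)$. The coefficients of this polynomial are $o(1)$. So \eqref{dom} gives
\[
p_{k_1}(x,\cdot)\le e^{\omega t^{-4}}R_0(x,\cdot)+\eta,\qquad x\in B .
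\]
Here $R_l(x,\cdot)$ denotes the density, with respect to $f(x^\circ)dy$, of
\[
N\big(x^\circ+M_l(x-x^\circ)+b_l,\ \Sigma_l\big),
\]
with $|b_0|=o(\sigma)$ and $\Sigma_0=\sigma^2(I+o(1))$. We have $R_{l+1}=\M R_l$ exactly, if we set
\[
M_{l+1}=M_l^2,\qquad b_{l+1}=b_l+M_lb_l,\qquad\Sigma_{l+1}=(\Sigma_l+M_l\Sigma_lM_l^\top)/r .
\]

Let $a_l=(1-ct)^{2^l}\ge\|M_l\|$. The quantity $s_l=|b_l|+\|\Sigma_l\|^{1/2}$ grows by a factor at most $1+a_l$ at each step, so $s_l\le C\sigma(1-a_l)/t$. For $x\in B$, the point $x^\circ+M_l(x-x^\circ)$ is at distance at least $(1-a_l)\sigma t^{-2}\ge cs_l/t$ from $B^c$. Also $\Sigma_l\ge r^{-l}\Sigma_0$. So for $l=O(\log n)$, we have $R_l(x,\cdot)\le n^Ce^{-c/t^2}\le\eta$ outside $B$. The same holds for $R_l^{[2]}$.

Let $l_*=\lceil2\log_2(1/t)\rceil$. By \eqref{k1}, $L^{2l_*}\omega t^{-4}\le C\omega^{1/2}$. We can thus apply Lemma~\ref{lem:compare} for $2l_*$ steps, with $D=D'=B$. For $x\in B$ and $l<2l_*$, it shows that $p^{[2]}_{k_1+l}(x,\cdot)$ is $C$-flat and that
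\[
p_{k_1+l}(x,\cdot)\le e^{C\omega^{1/2}}R_l(x,\cdot)+\eta .
\]
The left side has $\nu$-integral one and the right side has $\nu$-integral at most $1+C\omega^{1/2}$. So $p_{k_1+l}(x,\cdot)$ and $R_l(x,\cdot)$ are within $C\omega^{1/2}$ in $L^1(\nu)$. Since $\|M_{l_*}\|\le e^{-c/t}$, the rows $R_{l_*}(x,\cdot)$, $x\in B$, are within $1/n$ of each other.

In the notation of Lemma~\ref{lem:coalesce}, we have shown that $\tau_{k_1+l_*}\le C\omega^{1/2}$. By \eqref{support}, $\xi_{k_1+l}\le\eta_l$, which is smaller than any power of $1/n$ for $l\ge l_*$. During the next $l_*$ steps, $\tau_{k+1}\le C(\tau_k^2+\xi_k)$. As $l_*\to\infty$, this brings $\tau_k$ below $n^{-r}$. From then on, the general bound $\tau_{k+1}\le2rn^{r-1}(\tau_k^2+4\xi_k)$ keeps $\tau_k$ below $n^{-r}$ and gives $\tau_k\to0$ as $k\to\infty$.

By \eqref{support}, the mass on $B$ of every row in $D$ tends to one. Lemma~\ref{lem:coalesce}(b) now gives (ii), since $B$ lies within $o(1)$ of $x^*$. \qed

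\subsection{Proof of Theorem \ref{thm:sharp}}

We use cells covering the whole torus, and take $D=D'$ to be the torus in Lemma~\ref{lem:compare}. Regard $f$ as a periodic function, so that all states are periodic, and periodize the kernels in $y$. This has no effect on the kernels $q_k$, $k\le k_0$. By the Gaussian bounds in the proof of Lemma~\ref{lem:step}, it changes $Q_k$, $Q_k^{[2]}$ and $\M Q_k$ by less than any power of $\lambda_k$. Constants are uniform in $a\le1/(2\sup|\phi|)$.

\emph{The rows spread out.} As $r<\sqrt2$, we now have $c_k\asymp\sigma_k^2$, so that $\bar t\asymp\sigma_{k_0}^4$. Let $\lambda_k=\sigma_k^{c'}$ and $t_k=\sigma_k^{4-2c'}$, where $c'\le1/2$ is so small that $\lambda_{k_0}^2\ge\omega$ and
\[
t_{k+1}/t_k=(2/r)^{2-c'}\ge2 .
\]
The last requirement can be met because $r<\sqrt2$. Then \eqref{scales} holds whenever $\sigma_k\le1$, and $X_{k_0}$ has size $\lambda_{k_0}=o(1)$.

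Fix $b>d$ with $(2/r)^{b/2}\ge L+1$, and let $N_k=\sigma_k^{-b}$. Choose $\beta_0(d,r)$ so that $(L+1)^{k_0}\delta_0\le\eps^{b+1}$. Apply Proposition~\ref{prp:orbit} with $j>Ab/c'$. We claim that there is a constant $\bar\sigma>0$ such that
\begin{equation}\label{spread}
p_k\le e^{1/N_k}Q_k+N_k^{-A}\qquad\text{for all }k\ge k_0\text{ with }\sigma_k\le\bar\sigma .
\end{equation}
At $k_0$, this is obtained as in \eqref{dom}. If it holds at $k$, then $p_k\le C\sigma_k^{-d}\le N_k$. Lemma~\ref{lem:compare}, with $N=N_k$ and $\delta=1/N_k$, and \eqref{orbit} then give it at $k+1$, since $(L+1)/N_k\le1/N_{k+1}$.

\emph{A homogeneous orbit.} Fix $\sigma_*<\bar\sigma$, and let $k_2$ be the last $k$ with $\sigma_k\le\sigma_*$. Let $R_{k_2}$ be the periodized Gaussian kernel with covariance $\sigma_{k_2}^2I$, and let $R_{k+1}=\M R_k$, with respect to Lebesgue measure on the torus. These kernels depend only on $y-x$.

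A mixture of Gaussians with covariance $\sigma^2I$ has log-density with Hessian at least $-\sigma^{-2}I$. The first inequality in \eqref{sub} does not use log-concavity, and it holds on the torus by the same computation. It gives $\nabla_y^2\log R_k\ge-\sigma_k^{-2}I$ for all $k\ge k_2$. Expanding around a maximum, we obtain
\begin{equation}\label{supR}
\sup R_k\le C\min(\sigma_k,1)^{-d},\qquad\sup R_k\le e^{d/\sigma_k^2}.
\end{equation}
The induction proving \eqref{spread} also applies to $R_k$, with $f=1$ and all states equal to zero. So the rows of $R_k^{[2]}$ are $2^{r+1}r^d$-flat while $\sigma_{k+1}\le\bar\sigma$. After that, by \eqref{supR}, they are flat with a constant that does not depend on $\sigma_*$.

\emph{The rows become nearly uniform.} By Proposition~\ref{prp:orbit}(c), $X_{k_2}$ has size $a+o(1)$. Let $N=N_{k_2}$. Once $a$ is small enough, depending on $\sigma_*$, we therefore have for large $n$
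\[
p_{k_2}\le e^{2/N}R_{k_2}+N^{-A},\qquad e^{-1/N}\le d\nu/dx\le e^{1/N}.
\]
Given $\theta>0$, let $k_3$ be the first $k$ with $d/\sigma_k^2\le\theta$. Apply Lemma~\ref{lem:compare} from $k_2$ to $k_3$, with $q=R_k$ and this fixed $N$. The condition $p_k\le N$ follows at each step from \eqref{supR}.

The parameter $\delta$ starts at $2\sigma_{k_2}^b$. It is multiplied by $L<(2/r)^{b/2}$ at each step until $\sigma_k$ reaches $\bar\sigma$. The remaining steps multiply it by a total factor that is bounded independently of $\sigma_*$. So its final value tends to zero with $\sigma_*$. Choosing first $\sigma_*$ and then $a$ small enough, we obtain $p_{k_3}\le e^{2\theta}$.

\emph{The rows coalesce.} Apply Lemma~\ref{lem:coalesce} with $B$ the whole torus, so that $\xi_k=0$ and $\tau_{k_3}\le4(e^{2\theta}-1)$. Let $m_k=\sup p_k\ge1$. Then $m_{k+1}\le m_k^r$ and $\tau_{k+1}\le2rm_k^{r-1}\tau_k^2$. Since $2r-1<2$, the quantity $z_k=2rm_k\tau_k$ satisfies $z_{k+1}\le z_k^2$. For $\theta$ small, $z_{k_3}<1$. So $\tau_k\to0$, and Lemma~\ref{lem:coalesce}(b) completes the proof. \qed

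\end{document}
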